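# Optimal Local Metrics for Kernel Off-Policy Evaluation: A Proof by Kernel Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Lee et al. (2022), a closed form for the local kernel metric that minimizes a bias bound in off-policy evaluation (OPE) of deterministic policies. The published proof uses a Lagrangian over matrices. Other routes pass through eigenvalues and the arithmetic–geometric mean inequality, or through integrals over ellipsoids. We show that the Gaussian kernel of the estimator already certifies optimality. The optimal kernel and any competitor both integrate to one, and a single use of $e^x\ge 1+x$ turns this fact into the theorem. The same step gives uniqueness and the exact excess bias of every other metric when the Hessian is definite. We also treat singular Hessians and recover the convergence result.

## 1 Introduction

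A rule for dosing several drugs must often be assessed from past records before it is tried on patients. If the rule is deterministic and the doses are continuous, the recorded actions almost surely miss the prescribed ones, and ordinary importance sampling (IS) fails. Kernel-based IS [1] therefore gives weight to nearby actions, at the price of a bias.

With several action coordinates, this bias depends on the shape of the kernel. Lee et al. [2] describe the shape by a state-dependent Mahalanobis metric of determinant one. Their main result, Theorem 1 of [2], constructs from the Hessian of the expected reward a metric that minimizes an upper bound on the squared leading-order bias. For an indefinite Hessian, this metric cancels the leading bias, as substitution shows. The work lies in the definite case, where it must be compared with every other metric.

In this paper we make that comparison in one line. We use only the mass and covariance of the kernel, which are the facts from which the objective is derived, together with $e^x\ge1+x$. The competing metric is never diagonalized, nothing is differentiated, and no auxiliary object is constructed. Section 3.2 and Appendix B.1 contain the entire proof. The remaining results are consequences.

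## 2 Related Work

The matrix problem is older than its use in OPE. Terrell and Scott [3] study it for density estimation, separating definite, indefinite and semidefinite Hessians (see also [4]). Rodríguez [5, Theorem 9] gives the same optimal metric for nonsingular Hessians. Noh et al. [6] use it for nearest neighbor classification, and from there it was carried to contextual bandits [2] and reinforcement learning [7]. Our substitution in the indefinite case is the one in [2, 5]. For the definite case, we know of three earlier approaches.

The first uses Lagrange multipliers [2, Appendix B.2], [5, Section 5.1]. It requires differentiating a determinant and solving the stationarity equations. It also requires an argument that the stationary point is a global minimum, which [2] leaves implicit.

The second, the shortest known to us, is the eigenvalue argument [3], [8, Section 7.8]. For a competitor $A=LL^\top$ and Hessian $H$, one diagonalizes $L^{-1}HL^{-\top}$, expresses its trace and determinant through the eigenvalues, and applies the arithmetic–geometric mean (AM–GM) inequality. AM–GM is itself the case of the theorem with $H=I$ and $A$ diagonal. This route thus consists of a reduction followed by a proof of that special case, for instance Pólya's proof from $e^x\ge1+x$. We apply the scalar inequality directly and omit the reduction.

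The third writes the objective as an integral over an ellipsoid, as in [5], and compares ellipsoids of equal volume. It requires computing their moments and splitting them into common and non-common parts. We recall the alternative proof in [5, Section 5.2] as being of this kind. That description and our account of the argument in [3] are from memory.

The idea we use is classical in information theory. It is the usual proof of Gibbs' inequality, applied to two Gaussians, and Cover and Thomas [9] derive determinant inequalities systematically from Gaussian entropy. We claim no new inequality. Our contribution is to apply this idea to the estimator's own kernels, where it needs no preparation. The saving is specific to that setting: for a bare matrix problem the Gaussian moments would be an extra input, and the eigenvalue argument would be comparably short.

## 3 Preliminaries

### 3.1 Problem Setting

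The data are $N$ independent triples $(\mathbf s_i,\mathbf a_i,r_i)$. States follow $p(\mathbf s)$, actions in $\mathbb R^D$ follow a known behavior density $\pi_b(\mathbf a|\mathbf s)$, and rewards have conditional mean $r(\mathbf s,\mathbf a)$. The value of a deterministic target policy $\pi$ is $\rho^\pi=\mathbb E_{\mathbf s}[r(\mathbf s,\pi(\mathbf s))]$, which we assume finite.

We write $H(\mathbf s)$ for the Hessian of $r(\mathbf s,\cdot)$ at $\pi(\mathbf s)$. The differentiability hypothesis in [2, Theorem 1] serves to provide this matrix. For that theorem we need only that $H(\mathbf s)$ is symmetric and measurable in $\mathbf s$.

### 3.2 Mahalanobis Kernels

A *metric* on $\mathbb R^d$ is a symmetric positive definite matrix $A$ with $\det A=1$. Let $K$ be the standard Gaussian density, which has mass one and covariance $I$. The kernel with metric $A=LL^\top$ is

$$
K_A(\mathbf u):=K(L^\top\mathbf u)=(2\pi)^{-d/2}e^{-\mathbf u^\top A\mathbf u/2}.
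$$

The substitution $\mathbf z=L^\top\mathbf u$ preserves volume, so $K_A$ has mass one and covariance $L^{-\top}L^{-1}=A^{-1}$. Hence, for every matrix $B$,

$$
\int K_A(\mathbf u)\,d\mathbf u=1,\qquad
\int \mathbf u^\top B\mathbf u\;K_A(\mathbf u)\,d\mathbf u=\operatorname{tr}(A^{-1}B).
\tag{1}
$$

### 3.3 Leading-Order Bias of the Kernel-Based IS Estimator

For a bandwidth $h>0$ and a measurable choice of metrics $A(\mathbf s)$ on $\mathbb R^D$, the estimator is

$$
\hat\rho_A=\frac1{Nh^D}\sum_{i=1}^N K_{A(\mathbf s_i)}\!\left(\frac{\mathbf a_i-\pi(\mathbf s_i)}h\right)\frac{r_i}{\pi_b(\mathbf a_i|\mathbf s_i)}.
$$

Taylor expansion and Eq. (1) give the squared leading-order bias $h^4C_{b,A}$ (Appendix A), where

$$
C_{b,A}:=\frac14\Big(\mathbb E_{\mathbf s}\operatorname{tr}\big(A(\mathbf s)^{-1}H(\mathbf s)\big)\Big)^2
\;\le\;
U_{b,A}:=\frac14\,\mathbb E_{\mathbf s}\Big[\big(\operatorname{tr}(A(\mathbf s)^{-1}H(\mathbf s))\big)^2\Big].
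$$

The task is to minimize $U_{b,A}$.

As in [2, Appendix B.2], null directions of the Hessian are discarded in this minimization. Precisely, $A(\mathbf s)$ ranges over metrics on $V(\mathbf s):=\operatorname{range}H(\mathbf s)$, and inverses, traces and determinants are taken on that space. States with $H(\mathbf s)=0$ contribute zero. For a nonsingular Hessian, $V(\mathbf s)=\mathbb R^D$ and nothing is discarded. Section 4.2 covers the case where null directions are kept.

## 4 Local Metric Optimality for Kernel-Based IS

### 4.1 Optimality via Kernel Normalization

We suppress the dependence on $\mathbf s$ when no confusion can arise.

**Theorem 1.** (Lee et al. [2]; see also [5, 6]) *Let the diagonal matrices $\Lambda_+$ and $\Lambda_-$ list the $d_+$ positive and $d_-$ negative eigenvalues of $H$. Let the columns of $U_+$ and $U_-$ be corresponding orthonormal eigenvectors, and put $d=d_++d_-$. Then $U_{b,A}$ is minimized by choosing, at each state with $d>0$,*

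$$
A^*=\alpha\,[U_+\;U_-]\,M\,[U_+\;U_-]^\top,\qquad
M=\begin{pmatrix}d_+\Lambda_+&0\\0&-d_-\Lambda_-\end{pmatrix},\qquad
\alpha=(\det M)^{-1/d}.
$$

*At states with $d_+,d_->0$, we have $\operatorname{tr}((A^*)^{-1}H)=0$.*

The proof integrates the pointwise bound $K_{A^*}(\mathbf u)\ge K_A(\mathbf u)\big(1+\tfrac12\mathbf u^\top(A-A^*)\mathbf u\big)$. (See Appendix B.1.)

The slack in the integrated bound is the Kullback–Leibler divergence $\mathrm{KL}(K_A\|K_{A^*})=\int K_A\log(K_A/K_{A^*})$. It measures exactly what is lost by using another metric, such as one computed from an estimated Hessian.

**Corollary 1.** *Suppose that $H\neq0$ and its nonzero eigenvalues share one sign. Then every metric $A$ on $V$ satisfies*

$$
\big|\operatorname{tr}(A^{-1}H)\big|=\big|\det(H|_V)\big|^{1/d}\,\big(d+2\,\mathrm{KL}(K_A\|K_{A^*})\big),
$$

*and $A^*$ is the only minimizer of this quantity.*

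Both claims are read off from the proof of Theorem 1. (See Appendix B.2.)

### 4.2 Singular Hessians

If $H$ is singular, then $A^*$ is not invertible on $\mathbb R^D$. The next result solves the statewise problem on the full space. It also shows why Theorem 1 needs a convention on null directions: without one, a minimizer may not exist.

**Proposition 1.** (Cf. Terrell and Scott [3]) *Suppose that $0<d<D$, and let $P$ be the orthogonal projection onto $\ker H$. The infimum of $(\operatorname{tr}(A^{-1}H))^2$ over metrics on $\mathbb R^D$ is zero. It is attained by $A^*+P$ if $d_+,d_->0$, and is not attained otherwise.*

The proof stretches the kernel along the null directions. (See Appendix B.3.)

### 4.3 Convergence Rate

For completeness, we recover the statistical consequence drawn in [2]. Define

$$
g(\mathbf s,\mathbf a)=\frac{\mathbb E[r^2|\mathbf s,\mathbf a]}{\pi_b(\mathbf a|\mathbf s)},\qquad
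C_v=\mathbb E_{\mathbf s}[g(\mathbf s,\pi(\mathbf s))]\int K^2,\qquad
C_b=C_{b,I}.
$$

When $C_b,C_v>0$, the bandwidth of Kallus and Zhou [1] is

$$
h^*=\left(\frac{DC_v}{4NC_b}\right)^{1/(D+4)}.
$$

The expansion of the mean squared error (MSE) needs regularity that [2] leaves implicit. The following conditions suffice, and neither is used in Theorem 1.

- **(R1)** The density $\pi_b$ is positive, $r(\mathbf s,\cdot)$ is $C^2$, and $g(\mathbf s,\cdot)$ is continuous. At $\mathbf a=\pi(\mathbf s)+\mathbf v$, both $g$ and the norm of the action Hessian of $r$ are at most $Ce^{C\|\mathbf v\|^2}$, with $C$ independent of $\mathbf s$ and $\mathbf v$.
- **(R2)** There is an $\varepsilon>0$ such that $A(\mathbf s)\succeq\varepsilon I$ for all $\mathbf s$.

**Theorem 2.** (Adapted from [1, 2]) *Let $A(\mathbf s)$ be metrics on $\mathbb R^D$. Assume (R1), (R2) and $C_b,C_v>0$, and use the bandwidth $h^*$. Then $\hat\rho_A$ is consistent, and its MSE has the same order $N^{-4/(D+4)}$ as that of the isotropic estimator $\hat\rho_I$. If every $H(\mathbf s)$ is indefinite and $A=A^*+P$, with $P=0$ at nonsingular states, then*

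$$
\lim_{N\to\infty}\sqrt{\frac{\operatorname{MSE}[\hat\rho_A]}{\operatorname{MSE}[\hat\rho_I]}}=\frac2{\sqrt{D+4}}=O(D^{-1/2}).
$$

The proof inserts Theorem 1 into the standard bias–variance expansion. (See Appendix B.4.)

## 5 Conclusion

The optimality of the metric of Lee et al. follows from the two kernel moments that define their objective and one tangent-line bound for the exponential. The argument compares the proposed metric directly with each competitor, so global optimality needs no separate justification. For definite Hessians, it also identifies a competitor's excess bias with a divergence between kernels, which may help in analyzing metrics learned from estimated Hessians.

## A Derivation Details

This appendix repeats the calculation of [1, 2] under (R1) and (R2). Only the proof of Theorem 2 depends on it.

**Bias.** The substitution $\mathbf a=\pi(\mathbf s)+h\mathbf u$ gives

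$$
\mathbb E[\hat\rho_A]=\mathbb E_{\mathbf s}\int K_A(\mathbf u)\,r(\mathbf s,\pi(\mathbf s)+h\mathbf u)\,d\mathbf u.
$$

Expand $r$ about $\pi(\mathbf s)$ with integral remainder, writing $\mathbf H_{\mathbf a}r$ for its action Hessian. The linear term integrates to zero because $K_A$ is even. As $h\to0$,

$$
\frac{\operatorname{Bias}[\hat\rho_A]}{h^2}
=\mathbb E_{\mathbf s}\int\!\!\int_0^1(1-t)\,\mathbf u^\top\mathbf H_{\mathbf a}r(\mathbf s,\pi(\mathbf s)+th\mathbf u)\,\mathbf u\;K_A(\mathbf u)\,dt\,d\mathbf u
\;\longrightarrow\;\frac12\,\mathbb E_{\mathbf s}\operatorname{tr}(A^{-1}H),
\tag{2}
$$

where the limit is evaluated by Eq. (1).

**Variance.** Independence, the same substitution and $\int K_A^2=\int K^2$ give

$$
Nh^D\operatorname{Var}[\hat\rho_A]
=\mathbb E_{\mathbf s}\int K_A(\mathbf u)^2\,g(\mathbf s,\pi(\mathbf s)+h\mathbf u)\,d\mathbf u-h^D\big(\mathbb E[\hat\rho_A]\big)^2
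\;\longrightarrow\;C_v.
\tag{3}
$$

Once $Ch^2\le\varepsilon/4$, the integrands in Eqs. (2) and (3) are bounded by a constant multiple of $(1+\|\mathbf u\|^2)e^{-\varepsilon\|\mathbf u\|^2/4}$, uniformly in $\mathbf s$ and $t$. Thus $\hat\rho_A$ is square integrable, and dominated convergence justifies both limits.

## B Proofs

### B.1 Proof of Theorem 1

It suffices to minimize $(\operatorname{tr}(A^{-1}H))^2$ at each state with $d>0$. Use the columns of $[U_+\;U_-]$ as a basis of $V$. Then $H=\operatorname{diag}(\Lambda_+,\Lambda_-)$, and $A^*=\alpha M$ is positive definite with determinant one.

If $d_+,d_->0$, then

$$
\operatorname{tr}((A^*)^{-1}H)=\frac1\alpha\left(\frac{d_+}{d_+}-\frac{d_-}{d_-}\right)=0,
$$

so its square is minimal.

Otherwise $H=cA^*$ for a scalar $c$. For any metric $A$, the bound $e^x\ge1+x$ and Eq. (1) give

$$
1=\int K_{A^*}(\mathbf u)\,d\mathbf u
=\int K_A(\mathbf u)\,e^{\mathbf u^\top(A-A^*)\mathbf u/2}\,d\mathbf u
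\;\ge\;1+\frac{d-\operatorname{tr}(A^{-1}A^*)}2.
\tag{4}
$$

Hence $\operatorname{tr}(A^{-1}A^*)\ge d$, and so $|\operatorname{tr}(A^{-1}H)|\ge|c|\,d=|\operatorname{tr}((A^*)^{-1}H)|$. ∎

### B.2 Proof of Corollary 1

Taking determinants in $H=cA^*$ on $V$ gives $|c|=|\det(H|_V)|^{1/d}$. Since $\log(K_A/K_{A^*})=\frac12\mathbf u^\top(A^*-A)\mathbf u$, Eq. (1) gives

$$
\operatorname{tr}(A^{-1}A^*)=d+2\,\mathrm{KL}(K_A\|K_{A^*}).
$$

Multiplying by $|c|$ proves the identity. If $A\ne A^*$, the exponent in Eq. (4) is nonzero on a nonempty open set. Because $e^x>1+x$ for $x\neq0$, the inequality is then strict. ∎

### B.3 Proof of Proposition 1

For $t>0$, put $A_t=t^{D-d}A^*+t^{-d}P$. This matrix is positive definite with determinant $t^{(D-d)d}\,t^{-d(D-d)}=1$. Moreover,

$$
\operatorname{tr}(A_t^{-1}H)=t^{d-D}\operatorname{tr}((A^*)^{-1}H),
$$

where the right side is computed on $V$. This tends to zero as $t\to\infty$. If $d_+,d_->0$, it is already zero at $t=1$ by Theorem 1.

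Otherwise the nonzero eigenvalues $\lambda_i$ of $H$, with orthonormal eigenvectors $\mathbf v_i$, share one sign. Every metric $A$ on $\mathbb R^D$ then satisfies

$$
\operatorname{tr}(A^{-1}H)=\sum_{i=1}^d\lambda_i\,\mathbf v_i^\top A^{-1}\mathbf v_i\ne0.
$$

So the infimum is not attained. ∎

### B.4 Proof of Theorem 2

The definition of $h^*$ gives $C_v/(N(h^*)^D)=4C_b(h^*)^4/D$. By Eqs. (2) and (3), as $N\to\infty$,

$$
\frac{\operatorname{MSE}[\hat\rho_A]}{(h^*)^4}\longrightarrow C_{b,A}+\frac{4C_b}{D}.
$$

The limit is finite and positive, and $(h^*)^4$ is a constant multiple of $N^{-4/(D+4)}$. This proves consistency and the stated order, including for $A=I$.

If every Hessian is indefinite and $A=A^*+P$, then $C_{b,A}=0$ by Theorem 1 and Proposition 1. The ratio of the two MSEs therefore tends to

$$
\frac{4C_b/D}{C_b+4C_b/D}=\frac4{D+4}.
$$

Taking square roots completes the proof. ∎
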